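# THE SHARP SOBOLEV EXPONENT FOR THE DENSITY OF SUPPORT FUNCTIONS IN NON-SMOOTH MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Sobolev regularity a vector optimization problem needs in order to have support functions in the sense of Hestenes and Jiménez–Novo. For a continuous objective of class $W^{1,p}_{\rm loc}$ in $n\ge2$ variables and any compact feasible set, the minimal values carrying a support are dense among all minimal values if $p\ge 2n-1$. The exponent is sharp: we construct a bi-objective mapping with a $C^1$ graph, belonging to $W^{1,p}_{\rm loc}$ for every $p<2n-1$, which has a line of minima and no support at any point. We also find the exact thresholds for fractional Sobolev spaces, for supports of order $s\in[1,2)$ and, for ordinary supports and $n\ge3$, for semialgebraic objectives.

*Key words:* Support function, Pareto minimum, density theorem, normal regularity, Sobolev mapping.

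*Mathematics Subject Classification:* 90C29, 90C46, 49J52, 46E35.

## 1. Introduction

Support functions reduce optimality conditions for vector problems to scalar ones. They were used in scalar programming by Hestenes [9] and carried over to multiobjective problems by Jiménez and Novo [10]. Chuong [3] combined them with second-order approximations, and also considered the question of their existence. Proposition 3.9 of [3] asserts that a support exists at each local minimum if the objective and the feasible set are normally regular. The argument implicitly uses calmness of the objective. This leads one to ask how much regularity is really needed for supports to exist, at least at a dense set of minimal values.

For convex problems, density is the theorem of Arrow, Barankin and Blackwell [1]. Its nonconvex versions, such as [7, 8, 11], touch the image set with a cone instead of a hyperplane, and so do not produce a support function. Fermat rules with coderivatives, such as [17], allow non-Lipschitz data, but give normals to the graph rather than stationarity of a weighted sum. The closest known tool is the quadratic penalty, or proximal normal, argument [4, 14]. It gives density for Lipschitz objectives and, combined with Morrey's inequality, for objectives in $W^{1,p}_{\rm loc}(\mathbb R^n)$ with $p\ge 2n$.

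We show that the true exponent is $2n-1$. More generally, let $n\ge2$, $0<\sigma\le1$, $1<p<\infty$ and $1\le s<2$, and let there be at least two objectives. The minimal values carrying a support of order $s$ are dense, for all continuous objectives of class $W^{\sigma,p}_{\rm loc}$ and all compact feasible sets, if and only if

$$(2\sigma-s)\,p\ \ge\ 2n-s. \tag{1}$$

Sufficiency needs no convexity, normal regularity or constraint qualification. Its proof uses penalties which are affine near a null set of exceptional values. When (1) fails, normal regularity does not help. In particular, [3, Proposition 3.9] can fail at every local minimum if it is read without a calmness or differentiability assumption.

Section 2 fixes the notation, and Section 3 develops the penalties. Section 4 proves density for problems with set constraints, and Section 5 gives a multiplier rule for slightly perturbed equality and inequality constraints. Section 6 contains the examples which show that these results are sharp.

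## 2. Preliminaries

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. Let $Y\neq\{0\}$ be a Banach space and $D\subset Y$ a closed, convex, pointed cone with nonempty interior. We write $D^+$ for the set of $\lambda\in Y^*$ which are nonnegative on $D$, and $D^{++}$ for those which are positive on $D\setminus\{0\}$. For $f:\mathbb R^n\to Y$ and $M\subset\mathbb R^n$ we consider the problem

$$D-\min f(x),\quad\text{subject to}\quad x\in M.$$

A point $\bar x\in M$ is a *minimum* if $(f(M)-f(\bar x))\cap(-D)=\{0\}$. It is a *local minimum* if this holds with $M$ replaced by its intersection with a neighborhood of $\bar x$. The set of values of $f$ at minima is denoted by $\operatorname{Min}(f,M)$.

**Definition 2.1** ([3, 10]). Let $\lambda\in D^+\setminus\{0\}$ and let $F:\mathbb R^n\to\mathbb R$ be Fréchet differentiable at $\bar x\in M$. The pair $(\lambda,F)$ is a (local) *support* for $f$ at $\bar x$ on $M$ if

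$$F\le\lambda f\ \text{ on $M$ near }\bar x,\qquad F(\bar x)=\lambda f(\bar x),\qquad\nabla F(\bar x)=0.$$

For $1\le s<2$, we say that the support has *order $s$* if $F(x)-F(\bar x)=o(|x-\bar x|^s)$. Thus every support has order 1. A value $y\in\operatorname{Min}(f,M)$ *carries* a support if there is one at some $x\in M$ with $f(x)=y$.

**Definition 2.2.** A real function $u$ is *$s$-stationary* at $\bar x$ on $M$ if

$$u(x)-u(\bar x)\ge-o(|x-\bar x|^s)\quad\text{as }x\to\bar x,\ x\in M.$$

**Remark 2.3.** A functional $\lambda\in D^+\setminus\{0\}$ belongs to a support of order $s$ at $\bar x$ if and only if $\lambda f$ is $s$-stationary there. Necessity is clear. For sufficiency, take $F=\min\{\lambda f,\lambda f(\bar x)\}$ on $M$ and $F=\lambda f(\bar x)$ elsewhere.

We always assume $0<\sigma\le1$, $1<p<\infty$ and $1\le s<2$, and we put $\alpha=s/2$. For $u\in W^{\sigma,p}_{\rm loc}(\mathbb R^n)$ and a bounded measurable set $U$, let

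$$I(U)=\int_U|\nabla u|^p\quad(\sigma=1),\qquad I(U)=\int_U\!\int_U\frac{|u(x)-u(x')|^p}{|x-x'|^{n+\sigma p}}\,dx\,dx'\quad(\sigma<1).$$

We use two classical results. The letter $C$ denotes constants which may change from line to line.

* *Morrey's inequality.* If $\sigma p>n$, $u$ is continuous and $B$ is a closed ball of radius $r$, then
$$(\operatorname{osc}_Bu)^p\le C\,r^{\sigma p-n}I(B),\qquad C=C(n,\sigma,p). \tag{2}$$
For $\sigma<1$, apply [5, Theorem 8.2] to $u$ minus its mean on the unit ball, and rescale.

* *Besicovitch's theorem* [13, Theorem 2.7]. If each point of a bounded set is the center of a given closed ball of radius at most 1, then countably many of these balls cover the set, with overlap bounded in terms of $n$.

## 3. Support functions

In this section $M\subset\mathbb R^n$ is compact. The following property takes the place of calmness.

**Definition 3.1.** For a continuous $u:M\to\mathbb R$, let $E_s(u)$ be the set of $\bar x\in M$ at which the relation

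$$u(x)-u(\bar x)=o(|x-\bar x|^{s/2}),\qquad x\to\bar x,\ x\in M,$$

fails. We say that $u$ has *property $(N_s)$* on $M$ if $u(E_s(u))$ has Lebesgue measure zero.

This property is preserved by adding a constant or changing the sign. The next lemma uses a covering argument of the kind applied to dimension distortion by Kaufman [12]; see also [6].

**Lemma 3.2.** *Let $u:\mathbb R^n\to\mathbb R$ be continuous.*

*(i) If $u\in W^{\sigma,p}_{\rm loc}$ and (1) holds, then $u$ has property $(N_s)$ on $M$.*

*(ii) If $n\ge3$, $u$ is semialgebraic and $u\in W^{1,p}_{\rm loc}$ with $p\ge2n-2$, then $u$ has property $(N_1)$ on $M$.*

*Proof.* (i) Condition (1) means that $\sigma p-n\ge\alpha(p-1)$. In particular, (2) applies. For $k\in\mathbb N$, let $E^k$ be the set of points of $M$ which are centers of closed balls $B$, of arbitrarily small radius $r$, with

$$\operatorname{osc}_Bu\ge r^\alpha/k. \tag{3}$$

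Then $E_s(u)\subset\bigcup_kE^k$. If $B$ satisfies (3) and $r\le1$, then

$$(\operatorname{osc}_Bu)^p\le Cr^{\alpha(p-1)}I(B)\le C(k\operatorname{osc}_Bu)^{p-1}I(B).$$

Hence $r^\alpha/k\le\operatorname{osc}_Bu\le Ck^{p-1}I(B)$.

Fix $k$ and let $0<\delta\le1$. Cover $E^k$, with bounded overlap, by balls $B_j$ which are centered in $E^k$, satisfy (3) and have radii $r_j\le\delta$. Their union $U_\delta$ lies in a fixed ball, and

$$\frac1k\sum_jr_j^\alpha\le\sum_j\operatorname{osc}_{B_j}u\le Ck^{p-1}I(U_\delta). \tag{4}$$

The right-hand side is bounded, so $U_\delta$ has measure $O(\delta^{n-\alpha})$. By absolute continuity of the integral, $I(U_\delta)\to0$ as $\delta\to0$. The intervals $u(B_j)$ cover $u(E^k)$, so this set is null by (4).

(ii) We may enlarge $M$ to a closed ball. Now $\alpha=1/2$, $p>n$ and $n-p/2\le1$. For $r\le1$, relations (2) and (3) give

$$r\le r^{n-p/2}\le Ck^pI(B).$$

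For the same coverings we obtain $\sum_jr_j\le Ck^pI(U_\delta)$. Thus $U_\delta$ has measure $O(\delta^{n-1})$, and $\sum_jr_j\to0$. Therefore $E_1(u)$ has zero one-dimensional Hausdorff measure. It is semialgebraic by the Tarski–Seidenberg theorem, so it is finite. □

**Lemma 3.3.** *Let $u$ have property $(N_s)$ on $M$ and let $\delta>0$. There is a nondecreasing $C^1$ function $\theta:\mathbb R\to\mathbb R$, vanishing on $(-\infty,0]$ and positive at $\delta$, such that at every $\bar x\in M$*

$$\theta(u(x))-\theta(u(\bar x))=\theta'(u(\bar x))\,(u(x)-u(\bar x))+o(|x-\bar x|^s),\qquad x\in M. \tag{5}$$

*Proof.* Choose an open set $O\supset u(E_s(u))$ of measure less than $\delta$, and put

$$\theta(y)=\int_{(0,\infty)\setminus O}\max\{y-\xi,0\}\,d\xi.$$

Then $\theta(\delta)>0$. For $y>0$, the derivative $\theta'(y)$ is the measure of $(0,y)\setminus O$. Thus $\theta'$ is nonnegative, 1-Lipschitz and locally constant on $O$.

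If $\bar x\in E_s(u)$, then $\theta$ is affine near $u(\bar x)$, and the remainder in (5) vanishes near $\bar x$. Otherwise its absolute value is at most $\frac12(u(x)-u(\bar x))^2=o(|x-\bar x|^s)$. □

**Proposition 3.4.** *Let $w_0:M\to\mathbb R$ be continuous, and let $\mathcal W$ be a family of functions with property $(N_s)$ on $M$. Suppose that the set*

$$N=\{x\in M:\ w(x)\le0\ \text{ for all }w\in\mathcal W\}$$

*is nonempty, and let $U\supset N$ be open in $M$. Then there are $x^*\in U$, finitely many $w_1,\dots,w_k\in\mathcal W$ and numbers $a_j\ge0$ such that*

*(i) $a_j=0$ whenever $w_j(x^*)\le0$;*

*(ii) $w_0(x)\ge w_0(x^*)$ whenever $x\in M$ and $w_j(x)\le\max\{w_j(x^*),0\}$ for $j=1,\dots,k$;*

*(iii) $w_0+\sum_{j=1}^ka_jw_j$ is $s$-stationary at $x^*$ on $M$.*

*Proof.* By compactness there are $w_1,\dots,w_k\in\mathcal W$ and $\delta>0$ such that the sets $\{w_j>\delta\}$ cover $M\setminus U$. Let $\theta_j$ be given by Lemma 3.3 for $w_j$. The function $\Theta=\sum_j\theta_j\circ w_j$ vanishes on $N$ and has a positive lower bound on $M\setminus U$. So for large $R$, the minimum of $w_0+R\Theta$ over $M$ is attained at some $x^*\in U$.

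Put $a_j=R\theta_j'(w_j(x^*))$. Then (i) is clear. A point $x$ as in (ii) satisfies $\Theta(x)\le\Theta(x^*)$, which gives (ii). Minimality of $x^*$ and (5) give (iii). □

## 4. Problem with set constraints

**Theorem 4.1.** *Let $M$ be compact and $f$ continuous, and suppose that $\lambda f$ has property $(N_s)$ on $M$ for every $\lambda\in D^+$. Then the values carrying a support $(\lambda,F)$ of order $s$ are dense in $\operatorname{Min}(f,M)$. If $D^{++}\ne\emptyset$, one may also require $\lambda\in D^{++}$.*

*Proof.* Fix $d_0\in D\setminus\{0\}$, and let $\Delta$ consist of $d_0$ and the nonzero elements of $D\cap(f(M)-f(M))$. We first choose $\lambda_0\in D^+$ which is positive on $\Delta$. If $D^{++}\neq\emptyset$, take $\lambda_0\in D^{++}$. Otherwise, for each $d\in\Delta$, separating $-d$ from $D$ gives $\lambda_d\in D^+$ with $\|\lambda_d\|=1$ and $\lambda_dd>0$. Since $\Delta$ is separable, countably many of the open sets $\{\lambda_{d_i}>0\}$ cover it, and we take $\lambda_0=\sum_i2^{-i}\lambda_{d_i}$.

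Let $\bar y\in\operatorname{Min}(f,M)$ and $\varepsilon>0$. Apply Proposition 3.4 with

$$w_0=\lambda_0f,\qquad\mathcal W=\{\lambda(f-\bar y):\lambda\in D^+\},\qquad U=\{x\in M:\|f(x)-\bar y\|<\varepsilon\}.$$

This is allowed because $N=\{x\in M:f(x)-\bar y\in-D\}=M\cap f^{-1}(\bar y)$. Write $w_j=\lambda_j(f-\bar y)$ and $\lambda=\lambda_0+\sum_ja_j\lambda_j$. Then $\lambda\in D^+$ and $\lambda d_0>0$, and $\lambda\in D^{++}$ if $\lambda_0\in D^{++}$. By (iii) and Remark 2.3, $\lambda$ belongs to a support of order $s$ at $x^*$.

It remains to see that $x^*$ is a minimum. If $x\in M$ and $d=f(x^*)-f(x)\in D\setminus\{0\}$, then $w_j(x)\le w_j(x^*)$ for all $j$. By (ii) we get $\lambda_0d\le0$, which is impossible since $d\in\Delta$. □

Together with Lemma 3.2, this gives the positive half of our main result.

**Theorem 4.2.** *Let $M$ be compact and let $f:\mathbb R^n\to Y$ be continuous.*

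*(i) If $\lambda f\in W^{\sigma,p}_{\rm loc}$ for all $\lambda\in D^+$ and (1) holds, then the values carrying a support of order $s$ are dense in $\operatorname{Min}(f,M)$. In particular, for $\sigma=1$ and $2n-1\le p<\infty$ this holds with*

$$s=\frac{2(p-n)}{p-1}.$$

*(ii) If $n\ge3$, $Y=\mathbb R^m$, $f$ is semialgebraic and $f\in W^{1,p}_{\rm loc}$ with $p\ge2n-2$, then the values carrying a support are dense in $\operatorname{Min}(f,M)$.*

**Corollary 4.3.** *Let $f$ be as in Theorem 4.2(i), let $M$ be closed and let $\bar x\in M$. Suppose that $f(x)-f(\bar x)\notin-D$ for all $x\in M\setminus\{\bar x\}$ near $\bar x$, as is the case at a strict local minimum of any order. Then $\bar x$ is a limit of local minima at which $f$ has a support of order $s$.*

*Proof.* Apply Theorem 4.2 on $M\cap B$, where $B$ is a small closed ball centered at $\bar x$. The value $f(\bar x)$ is minimal there and is taken only at $\bar x$. By compactness, minima whose values tend to $f(\bar x)$ tend to $\bar x$, and so eventually lie in $\operatorname{int}B$. □

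**Remark 4.4.** If $Y=\mathbb R^m$ and $f$ is Lipschitz on the compact set $M$, a standard use of Rademacher's theorem gives more. Fix $d\in\operatorname{int}D$. Then $\operatorname{Min}(f,M)$ lies on the graph of the Lipschitz function

$$\varrho(v)=\min\{\tau:v+\tau d\in f(M)+D\},\qquad v\in d^\perp.$$

Let $\bar y=\bar v+\varrho(\bar v)d$ be a minimal value with $\varrho$ differentiable at $\bar v$. The functional $\lambda(v+\tau d)=\tau-\nabla\varrho(\bar v)v$ satisfies $\lambda(y-\bar y)\ge-o(|y-\bar y|)$ on $f(M)+D$. Hence $\lambda\in D^+\setminus\{0\}$, and $\lambda f$ is 1-stationary on $M$ wherever $f=\bar y$. So all minimal values outside a set of $(m-1)$-dimensional measure zero carry a support. Theorem 6.4 shows that this fails for every finite $p$.

## 5. Problem with equality-inequality constraints

Let $S\subset\mathbb R^n$ be compact, and let $f:S\to Y$, $g:S\to\mathbb R^k$ and $h:S\to\mathbb R^l$ be continuous. Put

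$$M(u,v)=\{x\in S:\ g(x)\le u,\ h(x)=v\},\qquad L(x,\lambda,\beta,\gamma)=\lambda f(x)+\beta g(x)+\gamma h(x).$$

**Theorem 5.1.** *Suppose that the functions $\lambda f$, $\lambda\in D^+$, and the components of $g$ and $h$ have property $(N_s)$ on $S$. This holds if they are restrictions of continuous $W^{\sigma,p}_{\rm loc}$ functions and (1) is satisfied. Let $\bar y\in\operatorname{Min}(f,M(0,0))$ and $\varepsilon>0$.*

*Then there are $u\in[0,\varepsilon)^k$, $v\in(-\varepsilon,\varepsilon)^l$, a minimum $x^*$ of $f$ on $M(u,v)$ with $\|f(x^*)-\bar y\|<\varepsilon$, and $(\lambda,\beta,\gamma)\in(D^+\setminus\{0\})\times\mathbb R^k_+\times\mathbb R^l$ such that*

*(i) $\beta(g(x^*)-u)=0$;*

*(ii) $L(\cdot,\lambda,\beta,\gamma)$ is $s$-stationary at $x^*$ on $S$.*

*Proof.* Choose $\lambda_0$ as in Theorem 4.1, with $S$ in place of $M$. Apply Proposition 3.4 on $S$ to $w_0=\lambda_0f$ and the family $\mathcal W$ of all functions $\lambda(f-\bar y)$, $g_i$ and $\pm h_i$. Here $N=M(0,0)\cap f^{-1}(\bar y)$. We define $U$ by the inequalities $\|f-\bar y\|<\varepsilon$, $g_i<\varepsilon$ and $|h_i|<\varepsilon$.

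Put $u_i=\max\{g_i(x^*),0\}$ and $v=h(x^*)$. After collecting terms, parts (i) and (iii) of the proposition give the two assertions. If $x\in M(u,v)$ and $d=f(x^*)-f(x)\in D$, then $w(x)\le\max\{w(x^*),0\}$ for all $w\in\mathcal W$. Part (ii) of the proposition gives $\lambda_0d\le0$, so $d=0$. Thus $x^*$ is a minimum. □

## 6. Sharpness of the results

Let $Y=\mathbb R^2$ and $D=\mathbb R^2_+$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and put

$$r=|z|,\qquad\ell=\ell(r)=\log(1/r),\qquad\Gamma=\{z=0\},\qquad\Omega=\{r<e^{-10}\}.$$

Let $\mathbf e$ be the unit vector in the direction of $z_1$. The smooth diffeomorphism $(t,z)\mapsto(t,e^{-10}z/\sqrt{1+r^2})$ maps $\mathbb R^n$ onto $\Omega$ and fixes $\Gamma$ pointwise. Composition with it preserves minima, stationarity, local Sobolev classes and smoothness of the graph. We may therefore construct examples on $\Omega$ and regard them as defined on $\mathbb R^n$.

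All our examples have the form

$$f=\big(\varphi-\psi\circ\varphi+r^2,\ -\varphi-\psi\circ\varphi+r^2\big). \tag{6}$$

For $\lambda\in D^+\setminus\{0\}$, the function $\lambda f$ is a positive multiple of one of the functions

$$\Lambda_b=b\varphi-\psi\circ\varphi+r^2,\qquad b\in\mathbb R.$$

**Lemma 6.1.** *Let $\psi:\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz. Let $\varphi$ be continuous on $\Omega$ (or on $\mathbb R^n$) and of class $C^1$ off $\Gamma$, with $\partial_t\varphi>0$ there.*

*(i) Every point of $\Gamma$ is a minimum of $f$.*

*(ii) A point outside $\Gamma$ is not a local minimum, and no $\Lambda_b$ is 1-stationary there.*

*(iii) Suppose also that $\partial_{z_1}\varphi\ge\ell^3/2$ on $\Omega\setminus\Gamma$. If $\Lambda_b$ is 1-stationary at $\bar x\in\Gamma$ and $y=\varphi(\bar x)$, then*

$$\psi(y+u)-\psi(y)-bu\le o\big(|u|/\ell(|u|)^3\big)\quad\text{as }u\to0. \tag{7}$$

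*Proof.* (i) For $\bar x\in\Gamma$ we have

$$\max_i\,(f_i(x)-f_i(\bar x))\ge\tfrac12|\varphi(x)-\varphi(\bar x)|+r^2.$$

So $f(x)\le f(\bar x)$ forces $r=0$ and $\varphi(x)=\varphi(\bar x)$, and hence $f(x)=f(\bar x)$.

(ii) Let $\bar x=(\bar t,\bar z)$ with $\bar z\ne0$. The implicit function theorem gives a $C^1$ curve $\tau\mapsto(t(\tau),(1-\tau)\bar z)$ through $\bar x$ on which $\varphi$ is constant. Along this curve, $f_1$, $f_2$ and $\Lambda_b$ all have derivative $-2|\bar z|^2<0$ at $\tau=0$.

(iii) For small $u\neq0$ there is a unique $\eta$ with $\varphi(\bar x+\eta\mathbf e)=y+u$. Since $\ell$ is decreasing, integration gives $|u|\ge\frac12|\eta|\ell(|\eta|)^3\ge|\eta|$. Hence $|\eta|\le2|u|/\ell(|u|)^3$. Stationarity gives

$$bu-\psi(y+u)+\psi(y)+\eta^2\ge-o(|\eta|),$$

and (7) follows. □

In the main example, $\varphi$ is a Cantor function along $\Gamma$. At points of the Cantor set, supports are excluded by moving along $\Gamma$. In the gaps, they are excluded by moving across it.

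**Theorem 6.2.** *Let $n\ge2$ and $1\le s<2$. There is a continuous $f:\mathbb R^n\to\mathbb R^2$ with the following properties.*

*(a) $f\in W^{\sigma,p}_{\rm loc}$ for all $0<\sigma\le1$ and $1<p<\infty$ with $(2\sigma-s)p<2n-s$.*

*(b) The graph of $f$ is a $C^1$ submanifold of $\mathbb R^{n+2}$.*

*(c) The local minima of $f$ on $\mathbb R^n$ are exactly the points of $\Gamma$, and all of them are minima.*

*(d) At no point does $f$ have a support of order $s$ on $\mathbb R^n$.*

*(e) If $M$ is a closed ball whose interior contains $[0,1]\times\{0\}$, then $\operatorname{Min}(f,M)$ has a nonempty relatively open subset in which no value carries a support of order $s$.*

*Proof.* **Step 1: construction.** Let $K\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $2^{-1/\alpha}<1/2$. Let $\mu$ be the measure which gives mass $2^{-j}$ to each interval of generation $j$, and put $c(t)=\mu((-\infty,t])$. The Cantor function $c$ is $\alpha$-Hölder, and its values outside $K$ are dyadic rationals in $[0,1]$.

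For $t\in K$, one endpoint $t_j$ of the interval of generation $j$ containing $t$ satisfies

$$|c(t_j)-c(t)|\ge2^{-j-1}\ge\tfrac12|t_j-t|^\alpha. \tag{8}$$

In particular, $t_j\ne t$ and $t_j\to t$.

Let $\kappa(v)=\frac12e^{-|v|}$. Define

$$P(\tau,r)=\int_{\mathbb R}c(\tau-rv)\,\kappa(v)\,dv,\qquad\omega(z)=z_1\ell(r)^3,\quad\omega(0)=0,$$

$$\varphi(t,z)=P\big(t+\omega(z),r\big)+\omega(z),\qquad(t,z)\in\Omega.$$

Then $\varphi$ is continuous and $\varphi(t,0)=c(t)$.

Let $(y_j)_{j\ge1}$ enumerate the dyadic rationals in $[0,1]$, and put

$$\chi(u)=\int_0^{|u|}\frac{dv}{\log(e+1/v)},\qquad\psi(y)=\frac14\Big(\sqrt{1+y^2}+\sum_{j\ge1}2^{-j}\chi(y-y_j)\Big).$$

The function $\chi$ is convex and $C^1$, with $\chi'(0)=0$ and $|\chi'|\le1$. Hence $\psi$ is convex and $C^1$, with $|\psi'|\le\frac12$. Set $R(y,u)=\psi(y+u)-\psi(y)-\psi'(y)u$. Since every summand of $\psi$ is convex,

$$R(y,u)\ge u^2/24\qquad\text{if }y,\ y+u\in[0,1], \tag{9}$$

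$$R(y_j,u)\ge2^{-j-2}\chi(u)\ge\frac{2^{-j-3}|u|}{\log(e+2/|u|)}\qquad\text{if }u\ne0. \tag{10}$$

We define $f$ by (6).

**Step 2: the gradient of $\varphi$.** Let $H(v)=\int_{-\infty}^v\kappa$. For $r>0$, Fubini's theorem gives $P(\tau,r)=\int H((\tau-\xi)/r)\,d\mu(\xi)$. So $P$ is $C^1$ for $r>0$ and, with $v=(\tau-\xi)/r$,

$$P_\tau=\frac1r\int\kappa(v)\,d\mu(\xi),\qquad P_r=-\frac1r\int v\kappa(v)\,d\mu(\xi).$$

An interval of length $r$ has $\mu$-measure at most $Cr^\alpha$. Summing over such intervals, and using $\int\kappa=1$, we get

$$0<P_\tau\le Cr^{\alpha-1},\qquad\int_{\mathbb R}P_\tau(\tau,r)\,d\tau=1. \tag{11}$$

On $\Omega\setminus\Gamma$ we have $\ell>10$. Treating the cases $|v|\le\ell$ and $|v|>\ell$ separately gives $|v|\kappa(v)\le\ell\kappa(v)+\ell r$. Therefore $|P_r|\le\ell(P_\tau+1)$.

Put $Q=1+P_\tau(t+\omega(z),r)$. Then

$$\partial_t\varphi=Q-1>0,\qquad\nabla_z\varphi=Q\nabla\omega+P_r\,\frac zr,\qquad\nabla\omega=\ell^3\nabla z_1-3\ell^2\,\frac{z_1z}{r^2}.$$

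Consequently

$$|\nabla\varphi-Q\ell^3\mathbf e|\le Q(1+\ell+3\ell^2)\le5Q\ell^2\le\tfrac12Q\ell^3. \tag{12}$$

All hypotheses of Lemma 6.1 hold, and (c) follows.

**Step 3: proof of (d).** We show that no $\Lambda_b$, $b\in\mathbb R$, is $s$-stationary anywhere. Suppose that $\Lambda_b$ is $s$-stationary, and hence 1-stationary, at $\bar x$. By Lemma 6.1, $\bar x=(t,0)$ and (7) holds with $y=c(t)$. As $\psi$ is differentiable, (7) forces $b=\psi'(y)$. Thus

$$R(y,u)\le o\big(|u|/\ell(|u|)^3\big).$$

If $t\notin K$, then $y$ is one of the $y_j$, and this contradicts (10). If $t\in K$, then (8) and (9) give

$$\Lambda_b(t_j,0)-\Lambda_b(t,0)=-R\big(y,c(t_j)-c(t)\big)\le-\frac{|t_j-t|^s}{96},$$

which contradicts $s$-stationarity.

**Step 4: proof of (a).** Put $p_*=(n-\alpha)/(1-\alpha)=(2n-s)/(2-s)$, and let $1<q<p_*$. By (11), for each $T>0$,

$$\int_{-T}^TQ^q\,dt\le C\,r^{-(1-\alpha)(q-1)}.$$

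By (12), $|\nabla\varphi|\le2Q\ell^3$. Hence

$$\int_{\Omega\cap\{|t|<T\}}|\nabla\varphi|^q\le C\int_0^{e^{-10}}\ell(r)^{3q}\,r^{\,n-2-(1-\alpha)(q-1)}\,dr.$$

This is finite, because $q<p_*$ means $(1-\alpha)(q-1)<n-1$. Almost every line parallel to a coordinate axis meets $\Gamma$ in at most one point. So the continuous function $\varphi$ is locally absolutely continuous on almost every such line. Thus $\varphi$, and therefore $f$, belongs to $W^{1,q}_{\rm loc}$. This proves (a) whenever $p<p_*$, which includes the whole case $\sigma=1$.

Now let $\sigma<1$, $p\ge p_*$ and $\sigma p<\alpha p+n-\alpha$. The function $P$ is $\alpha$-Hölder, since $c$ is. The function $\omega$ is Hölder with every exponent below 1. So $f$ is locally $\gamma$-Hölder for every $\gamma<\alpha$. Since

$$p_*+\alpha(p-p_*)=\alpha p+n-\alpha,$$

we can choose $q<p_*$ and $\gamma<\alpha$ with $\nu:=q+\gamma(p-q)>\sigma p$. For a closed ball $B\subset\Omega$ and small $h$,

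$$\int_B|f(x+h)-f(x)|^p\,dx\le C|h|^{\gamma(p-q)}\int_B|f(x+h)-f(x)|^q\,dx\le C|h|^\nu.$$

As $|h|^{\nu-n-\sigma p}$ is integrable near $0$, we conclude that $f\in W^{\sigma,p}_{\rm loc}$.

**Step 5: proof of (b).** Reorder the coordinates as $x=(z_1,\hat x)$. By (12), $\varphi$ is strictly increasing in $z_1$. By invariance of domain, $\Phi(x)=(\varphi(x),\hat x)$ is then a homeomorphism of $\Omega$ onto an open set. Write its inverse as $(u,\hat x)\mapsto(\zeta(u,\hat x),\hat x)$.

The continuous function $\zeta$ vanishes on the relatively closed set $Z=\Phi(\Gamma)$. Off $Z$ it is $C^1$, and by (12)

$$|\nabla\zeta|=\frac{|(1,-\nabla_{\hat x}\varphi)|}{\partial_{z_1}\varphi}\le\frac{1+5Q\ell^2}{Q\ell^3/2}\le\frac{12}{\ell}.$$

Thus $\nabla\zeta\to0$ on approaching any point $a_0\in Z$. For $a\notin Z$ near $a_0$, apply the mean value theorem between $a$ and the last point of $Z$ on the segment $[a_0,a]$. This gives $\zeta(a)=o(|a-a_0|)$. Hence $\zeta$ is $C^1$ everywhere, with zero gradient on $Z$.

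Since $r^2=\zeta^2+\sum_{i\ge2}z_i^2$, the graph of $f$ is the image of the $C^1$ mapping

$$(u,\hat x)\mapsto\big(\zeta,\ \hat x,\ u-\psi(u)+r^2,\ -u-\psi(u)+r^2\big).$$

This mapping has a linear left inverse, so it is a $C^1$ embedding.

**Step 6: proof of (e).** Let $V$ be the set of values in $\operatorname{Min}(f,M)$ whose first coordinate minus the second lies in $(0,2)$. It is relatively open and contains $f(t,0)$ for $0<t<1$.

Let $x\in M$ and $f(x)\in V$. Then $0<\varphi(x)<1$, so $\varphi(x)=c(t')$ for some $t'\in(0,1)$, and $f(x)=f(t',0)+r^2(1,1)$. Minimality forces $r=0$. Hence $x\in(0,1)\times\{0\}\subset\operatorname{int}M$, and (d) applies. □

**Remark 6.3.** (i) The example transfers to any $(Y,D)$ with $\dim Y\ge2$. Take a two-dimensional subspace $Y_0$ which meets $\operatorname{int}D$. Then $(Y_0,D\cap Y_0)$ is linearly isomorphic to $(\mathbb R^2,\mathbb R^2_+)$, and every $\lambda\in D^+\setminus\{0\}$ has a nonzero restriction to $Y_0$. With Theorem 4.2(i), this proves the equivalence stated in the Introduction.

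(ii) The Fréchet and limiting normal cones to a $C^1$ manifold coincide [15, Example 6.8]. So $f$ and $M=\mathbb R^n$ are regular normal in the sense of [3]. For $s=1$, the conclusion of [3, Proposition 3.9] nevertheless fails at every local minimum. The proof of [3, Proposition 3.6] treats a term $o(\|(x,f(x))-(\bar x,f(\bar x))\|)$ as $o(|x-\bar x|)$. This step is valid for calm $f$, and so under the differentiability assumed in Sections 4 and 5 of [3].

(iii) Condition (1) is sharp in Theorem 5.1 already for a scalar objective and one equation. Let $S$ be the ball in (e), and minimize $r^2-\psi\circ\varphi$ subject to $\varphi-\frac12=v$. For $|v|<\frac12$, all minima lie in $(0,1)\times\{0\}$. Every Lagrangian with $\lambda>0$ equals some $\lambda\Lambda_b$ up to a constant, so it is not $s$-stationary there by Step 3.

Next we show that above the threshold, density cannot be improved to positive measure, or even to uncountability. We use a series of Takagi's type [16]. Lipschitz functions which are Hölder subdifferentiable only at dyadic rationals were constructed in [2].

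**Theorem 6.4.** *For $n\ge2$ there is a continuous $f:\mathbb R^n\to\mathbb R^2$, belonging to $W^{1,p}_{\rm loc}$ for all $p<\infty$, such that $\operatorname{Min}(f,\mathbb R^n)$ is a nontrivial Lipschitz curve and supports exist at no more than countably many points.*

*Proof.* With $\omega$ as above, take in (6)

$$\varphi=t+\omega(z),\qquad\psi=-\tfrac14T,\qquad T(y)=\sum_{i\ge1}i^{-2}2^{-i}\operatorname{dist}(2^iy,\mathbb Z).$$

The function $T$ is 2-Lipschitz, $\partial_{z_1}\varphi\ge\ell^3/2$ and $|\nabla\varphi|\le2\ell^3$. So $f\in W^{1,p}_{\rm loc}$ for all $p<\infty$, and Lemma 6.1 applies. The minimal values form the curve $f(\Gamma)$, and supports can exist only on $\Gamma$.

Suppose there is a support at $(y,0)$, where $y$ is not a dyadic rational. Then $\operatorname{dist}(2^jy,\mathbb Z)\ge\frac14$ for infinitely many $j$, because a smaller distance doubles at the next step. For such $j$, let $y_-<y<y_+$ be the neighbors of $y$ in $2^{-j}\mathbb Z$, and write $y=\vartheta y_-+(1-\vartheta)y_+$. The terms of $T$ with $i<j$ are affine on $[y_-,y_+]$. The other terms are nonnegative and vanish at $y_\pm$. Therefore

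$$T(y)-\vartheta T(y_-)-(1-\vartheta)T(y_+)\ge\tfrac14j^{-2}2^{-j}.$$

Averaging (7) at $u=y_\pm-y$ with the same weights bounds the left-hand side by $o(j^{-3}2^{-j})$, a contradiction. □

Finally, the exponent in Theorem 4.2(ii) is sharp as well.

**Example 6.5.** In (6), on $\mathbb R^n$, take $\psi(y)=\frac12\sqrt{1+y^2}$ and $\varphi=t+z_1r^{-1/2}$, with $\varphi=t$ on $\Gamma$. Then $f$ is continuous and semialgebraic. Since $|\nabla\varphi|\le1+2r^{-1/2}$, it belongs to $W^{1,p}_{\rm loc}$ for all $p<2n-2$. By Lemma 6.1, its minima are the points of $\Gamma$, and it has no support off $\Gamma$.

Suppose that $\Lambda_b$ is 1-stationary at $\bar x=(y,0)$. At $x=\bar x+u|u|\mathbf e$ we have $\varphi(x)=y+u$ and $|x-\bar x|=u^2$. Hence

$$\psi(y+u)-\psi(y)-bu\le o(u^2).$$

Adding the inequalities for $u$ and $-u$ gives $\psi''(y)\le0$, which is false. So $f$ has no support at any point, and density fails on a closed ball as in Step 6.

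For $n\ge3$, the threshold for ordinary supports is therefore exactly $2n-2$ for semialgebraic objectives, compared with $2n-1$ for general ones.
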